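\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newcommand{\p}{\mathbf p}
\newcommand{\vol}{\mathsf{vol}}
\newcommand{\myparagraph}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\defn}[1]{\emph{\textbf{#1}}}

\title{Parallel Sweep Cuts Without Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many local clustering algorithms end with a sweep cut, which orders the
support of a sparse non-negative vector and selects the prefix of least
conductance. For a support with $N$ vertices and volume $M$ in an
undirected, unweighted graph, Shun, Roosta-Khorasani, Fountoulakis, and
Mahoney proved that this takes $O(N\log N+M)$ work and $O(\log M)$ depth
with high probability. After sorting the vertices, their proof builds a
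hash table of ranks and applies a randomized integer sort to $2M$
records. We prove the same theorem in the same model with neither step.
Each vertex computes one integer by comparing itself with its neighbors,
and the prefix sums of these integers in sorted order are the cut sizes.
Probability enters only through searches in the input vector. Given an
uninitialized array with one word per vertex of the graph, the bounds
hold deterministically.
\end{abstract}

\section{Introduction}\label{sec:intro}
A local clustering algorithm looks for a well-separated set of vertices
near a seed while reading only a small part of the graph. The algorithms
of Spielman and Teng~\cite{ST} and of Andersen, Chung, and
Lang~\cite{ACL} do so by diffusing mass from the seed and rounding the
resulting vector with a \emph{sweep cut}. The sweep orders the vertices
by mass per unit degree and keeps the best prefix.

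Shun et al.~\cite{SRFM} parallelized four such algorithms. All four rely
on Theorem~1 of their paper, which says that the sweep can be done in
logarithmic depth with the asymptotic work of the sequential procedure.
The task is to count the edges leaving every prefix at once. Their proof
stores the rank of each vertex in a new hash table and creates two
signed records per adjacency entry, labeled with the ranks of the
endpoints. It then groups the records by rank with the randomized
integer sort of Rajasekaran and Reif~\cite{RR}, takes prefix sums, and
locates the last record of each group.

\emph{This paper proves that theorem with no rank table, no edge
records, and no integer sort.} Direct each edge from its earlier
endpoint to its later one. No edge enters a prefix, so the number of
edges leaving it is the sum, over its vertices, of out-degree minus
in-degree. The direction of an edge can be read from the input values at
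its two ends. Each vertex can therefore compute its own term before
anything is sorted, and carry that term through the one sort that
defines the sweep.

The counting identity is not new. It is the summed form of the update in
the usual sequential sweep, and it appears as a recurrence in the
distributed sweep of Das Sarma, Molla, and Pandurangan~\cite{DMP}, where
it is evaluated from ranks. Our contribution is the proof obtained by
evaluating it directly from the input. Section~\ref{sec:related}
compares the approaches. We do not revisit the other theorems
of~\cite{SRFM}, which concern the diffusions.

\section{Preliminaries}\label{sec:prelims}
We use the setting and notation of~\cite{SRFM}.

\myparagraph{Graph Notation}
The graph $G$ is undirected and unweighted, has vertices $0,\ldots,n-1$
and $m$ edges, and is stored as adjacency arrays, with $m$ and the
degrees $d(v)$ available. A vertex set $S$ has \defn{volume}
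$\vol(S)=\sum_{v\in S}d(v)$. Its \defn{boundary} $\partial(S)$ consists
of the edges from $S$ to its complement, and its \defn{conductance} is
\[
\phi(S)=\frac{|\partial(S)|}{\min(\vol(S),\,2m-\vol(S))}.
\]
A ratio with denominator zero is read as $\infty$.

\myparagraph{Parallel Model}
The \defn{work} of a computation counts its operations, and its
\defn{depth} is the length of its longest chain of dependent
operations~\cite{JaJa}. Parallel loops may be nested, concurrent reads
are allowed, and arithmetic and comparisons have unit cost. In cost
bounds, $\log x$ means $\max(1,\log_2x)$.

\myparagraph{Parallel Primitives}
For a sequence of length $k$, each of the following takes $O(k)$ work
and $O(\log k)$ depth: computing the sum, computing all \defn{prefix
sums}, finding the position of a minimum, and \defn{filtering} by a
constant-time predicate~\cite{JaJa}. \defn{Comparison sorting} takes
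$O(k\log k)$ work and $O(\log k)$ depth~\cite{Cole}. These primitives
are deterministic, and~\cite{SRFM} uses all of them.

\myparagraph{Sparse Sets}
A vector with $N$ non-zero entries is given as a \defn{sparse set}, that
is, a hash table of size $O(N)$ holding the pairs $(v,\p[v])$. A search
for an absent key returns $0$. As in~\cite{SRFM}, a batch of $k$ searches
costs $O(k)$ work and $O(\log k)$ depth with high
probability~\cite{GMV}. We only read the given table, and never create
or modify one.

\section{Parallel Algorithms}\label{sec:alg}
Section~\ref{sec:sweep} proves the theorem of Shun et al.
Section~\ref{sec:det} gives a deterministic version, which that proof
does not depend on.

\subsection{Sweep Cut}\label{sec:sweep}
The input is $G$ and a non-negative vector $\p$ supported on $N\ge1$
vertices of positive degree. List the support as $v_1,\ldots,v_N$ in
non-increasing order of $\p[v]/d(v)$, and let $S_j=\{v_1,\ldots,v_j\}$.
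A \defn{sweep cut} is a set $S_j$ of least conductance. The definition
allows any order among ties, and we put smaller identifiers first.

The comparison behind this order makes sense for any two vertices of
positive degree, whether or not they are in the support. Write
\[
v\prec w
\quad\text{if}\quad
\bigl(-\p[v]/d(v),\,v\bigr)\ \text{is lexicographically smaller than}\
\bigl(-\p[w]/d(w),\,w\bigr),
\]
and define the \defn{balance} of $v$ to be
\[
b(v)=\#\{\text{edges }(v,w): v\prec w\}-\#\{\text{edges }(v,w): w\prec v\}.
\]
The algorithm in Figure~\ref{fig:sweep} computes the balances, sorts,
and takes prefix sums.

\begin{figure}[ht]
\begin{algorithmic}[1]
\Procedure{SweepCut}{$G$, $\p$}
\State collect the non-zero entries $(v,\p[v])$ in an array $U$
  \Comment{filter}\label{l:filter}
\State for all entries of $U$ in parallel, compute $b(v)$ and store it
  in the entry\label{l:balance}
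\State sort $U$ by $\prec$, obtaining $v_1,\ldots,v_N$\label{l:sort}
\State compute $(B_j,D_j)=\sum_{i\le j}\bigl(b(v_i),d(v_i)\bigr)$ for
  all $j$ \Comment{prefix sums}\label{l:scan}
\State \Return $\{v_1,\ldots,v_j\}$ for a $j$ minimizing
  $B_j/\min(D_j,2m-D_j)$\label{l:min}
\EndProcedure
\end{algorithmic}
\caption{Pseudocode for the parallel sweep cut.}\label{fig:sweep}
\end{figure}

\begin{theorem}[Theorem~1 of \cite{SRFM}]\label{thm:sweep}
Given $\p$ as a sparse set, a sweep cut can be found in
$O(N\log N+\vol(S_N))$ work and $O(\log\vol(S_N))$ depth with high
probability.
\end{theorem}

\begin{proof}
Consider the contribution of each edge to $B_j=\sum_{v\in S_j}b(v)$. An
edge between two vertices of $S_j$ contributes $+1$ at one end and $-1$
at the other, and a self-loop contributes nothing. An edge $(v,w)$ with
$v\in S_j$ and $w\notin S_j$ has $v\prec w$, because either $w=v_i$ for
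some $i>j$ or $\p[w]=0<\p[v]$. It therefore contributes $+1$. Hence
$B_j=|\partial(S_j)|$. Since $D_j=\vol(S_j)$, Line~\ref{l:min} minimizes
$\phi(S_j)$.

Line~\ref{l:balance} searches for $\p[w]$ once per edge $(v,w)$ of each
$v\in S_N$. No search depends on another, so these form one batch of
$\vol(S_N)$ searches. Each $b(v)$ is then a sum of $d(v)$ terms, each
computable in constant time, and the $N$ sums run in parallel. The line
thus takes $O(\vol(S_N))$ work and $O(\log\vol(S_N))$ depth with high
probability. The other lines are a filter, a sort, a prefix sum, and a
minimum on $O(N)$ items. They take $O(N\log N)$ work and $O(\log N)$
depth, and $N\le\vol(S_N)$.
\end{proof}

\myparagraph{Example}
We run the algorithm on the example of~\cite[Section~3.1]{SRFM}. The
graph has $m=8$, and the support is $A\prec B\prec C\prec D$. The
vertices $A$, $B$, and $C$ form a triangle, $C$ is adjacent to $D$, and
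$D$ has three neighbors outside the support.
\begin{center}
\begin{tabular}{l|cccc}
$v_j$ & $A$ & $B$ & $C$ & $D$\\ \hline
later neighbors & $2$ & $1$ & $1$ & $3$\\
earlier neighbors & $0$ & $1$ & $2$ & $1$\\
balance & $2$ & $0$ & $-1$ & $2$\\ \hline
prefix sums of balances & $2$ & $2$ & $1$ & $3$\\
prefix sums of degrees & $2$ & $4$ & $7$ & $11$\\
$\phi(S_j)$ & $1$ & $1/2$ & $1/7$ & $3/5$
\end{tabular}
\end{center}
The output is $\{A,B,C\}$. The four balances replace the $22$ records
that the original algorithm creates, sorts, and sums on this input.

\subsection{Deterministic Sweep Cut}\label{sec:det}
The searches on Line~\ref{l:balance} are the only operations whose cost
is random. Storing $\p$ as a dense array would make them deterministic,
but zeroing $n$ cells costs too much for a local algorithm. A classical
device avoids the zeroing (see Aho, Hopcroft, and
Ullman~\cite[Exercise~2.12]{AHU} and Briggs and Torczon~\cite{BT}).

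\begin{theorem}\label{thm:det}
Suppose that a scratch array of $n$ words with arbitrary contents is
available, and that $\p$ is given as a sparse set or as an array of its
non-zero entries. Then a sweep cut can be found deterministically in
$O(N\log N+\vol(S_N))$ work and $O(\log\vol(S_N))$ depth in the worst
case.
\end{theorem}

\begin{proof}
Let $T$ be the scratch array, and let $(u_1,x_1),\ldots,(u_N,x_N)$ be
the entries collected on Line~\ref{l:filter}. Set $T[u_i]=i$ for all $i$
in parallel. To search for $w$, read $i=T[w]$. Return $x_i$ if
$1\le i\le N$ and $u_i=w$, and return $0$ otherwise. If $w$ is in the
support, its cell was written and the answer is $\p[w]$. If not, the
test fails whatever the cell holds. Every search now takes constant
time, so the bounds in the proof of Theorem~\ref{thm:sweep} hold on
every run.
\end{proof}

Only $O(\vol(S_N))$ cells of $T$ are touched, and successive sweeps can
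reuse $T$ without clearing it.

\section{Other Related Work}\label{sec:related}
The closest earlier argument is that of Das Sarma, Molla, and
Pandurangan~\cite[Lemma~2.4]{DMP}, which Chung and Simpson~\cite{CS}
adapted to sparse vectors. In these distributed algorithms, the vertices
first learn the ranks. Each $v_j$ then counts its earlier neighbors
$L_j$ and its later neighbors $R_j$, and a single vertex evaluates
\[
|\partial(S_j)|=|\partial(S_{j-1})|-L_j+R_j
\]
for one $j$ after another. Our $b(v_j)$ is their $R_j-L_j$. Those papers
bound communication rounds, not work and depth. Evaluating their
recurrence with a prefix sum is a short step, which we regard as
folklore, since vectorized spectral clustering codes take such
cumulative sums over the permuted adjacency matrix. That step gives a
proof of Theorem~\ref{thm:sweep} with no integer sort, but the proof
still has to build a sparse table of ranks in parallel. Comparing input
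values removes this construction as well, as Table~\ref{tab:compare}
shows.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|c|c|c}
Ingredient & Shun et al.~\cite{SRFM} & Recurrence of~\cite{DMP} & Section~\ref{sec:sweep}\\
 & & with prefix sums & \\ \hline
Comparison sort of the support & yes & yes & yes\\
One search per adjacency entry & yes & yes & yes\\
Sums, prefix sums, and a minimum & yes & yes & yes\\
Parallel construction of a rank table & yes & yes & no\\
Array of $2\,\vol(S_N)$ labeled records & yes & no & no\\
Randomized integer sort & yes & no & no\\
Locating the last record of each rank & yes & no & no
\end{tabular}
\caption{What each proof of Theorem~\ref{thm:sweep} uses.}
\label{tab:compare}
\end{table}

The balance vector is also familiar in optimization. It lists the
marginal values of the cut function along an order, as in Edmonds'
greedy algorithm for submodular functions~\cite{Edmonds}. Written as a
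sum of signs over neighbors, it is one value of the set-valued graph
$1$-Laplacian (see Hein and B\"uhler~\cite{HB}) at the vector with
entries $\p[v]/d(v)$. Our proofs use no results from either theory.

\section{Conclusion}\label{sec:conclusion}
We have proved the parallel sweep cut theorem of Shun et al.\ by
computing one integer per vertex before sorting. The graph is read in a
single pass over the adjacency arrays of the support, and every later
step works on $N$ items. Since no randomized sort remains, an
uninitialized array of $n$ words is enough to make the bounds
deterministic. We have not implemented the algorithm, and its practical
speed relative to that of~\cite{SRFM} remains to be measured.

\end{document}
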